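# Fast and stable spin spherical harmonic transforms from the minimal number of samples

Claude

*Autonomous unpublished manuscript*

**Abstract:** A function on the sphere with integer spin $s$ and band-limit $L>|s|$ has $N=L^2-s^2$ degrees of freedom. We show that it can be recovered stably and quickly from exactly $N$ points of the standard equiangular grid, with all constants independent of $s$. Root-mean-square errors in the samples are amplified by at most $7N$. Forward and inverse transforms to accuracy $\epsilon$ take $L^2\,\mathrm{polylog}(L/\epsilon)$ floating-point operations on numbers of $O(\log(L/\epsilon))$ bits. The points and tables are constructed deterministically in $L^3\,\mathrm{polylog}(L/\epsilon)$ operations of exact real arithmetic. The same points admit exact and stable $O(L^3)$ transforms after a more expensive precomputation. The fast forward algorithm extends to any nodes that determine the function, at a cost polylogarithmic in the conditioning. The powers of the logarithms are large, and no implementation is reported.

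**Keywords:** *spin spherical harmonics; spherical harmonic transform; sampling theorem; numerical stability; algorithms*

## 1 Introduction

Polarised radiation, gravitational shear and surface winds are all described by spin functions on the sphere. Their analysis usually starts with a spin spherical harmonic transform, whose usefulness depends on the number of samples it needs, its running time and its sensitivity to error. We first review work on full grids and then work on minimal sets of samples.

Driscoll & Healy [1] gave a sampling theorem with about $4L^2$ samples and an $O(L^2\log^2L)$ algorithm in exact arithmetic. Kostelec *et al.* [2] treated tensor fields. McEwen [3] extended spin functions to the torus and obtained exact $O(L^3)$ transforms from about $2L^2$ samples, at a cost independent of the spin. His forward transform inverts ill-conditioned triangular matrices and fails beyond $L\simeq32$. Huffenberger & Wandelt [4] removed the instability using about $4L^2$ samples, and McEwen & Wiaux [5] did so using about $2L^2$. For scalar functions on full grids, Tygert [6] and Slevinsky [7] developed accurate algorithms of nearly quadratic cost after precomputation.

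Khalid *et al.* [8] reduced the number of scalar samples to $L^2$, with an $O(L^4)$ transform. Elahi *et al.* [9] extended that scheme to $L^2-s^2$ samples for spin $s$, and reported that its linear systems become ill-conditioned as the spin grows. Recently Khalid [10] found an exact $O(L^3)$ scalar transform on $L^2$ samples that needs no precomputation beyond placing the rings. Its accuracy is studied through amplification constants, an error model and experiments. We know of no bound polynomial in $L$ for the conditioning of these schemes.

Minimal sets with polynomial conditioning do exist: one may maximise the interpolation determinant [11] or use volume sampling [12]. Such sets have no evident structure, and dense inversion costs $O(L^4)$ per transform after an $O(L^6)$ factorisation. Iterative methods for scattered nodes [13] slow down as the conditioning deteriorates. Direct solvers based on low-rank compression are available for nonuniform Fourier transforms [14, 15].

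Here we obtain the minimal number of samples, polynomial conditioning and nearly quadratic cost together, uniformly in the spin. The order of our conditioning bound is the one given by [11, 12]. What is new is that points attaining it can be found in nearly cubic time and support stable transforms in nearly quadratic time.

The main step is to approximate the band-limiting projector by a block of the inverse of a spatially local, positive definite matrix. This uses a rational filter in the manner of Newman [16], and resembles the sparse representations of Gaussian fields in [17, 18]. Nested dissection [19] then gives both the transform and the choice of points. For the latter we combine derandomised volume sampling [20] with Wilson's use of dissection to sample determinantal measures [21].

Sec. 2 collects the background. Sec. 3 states the results and derives the algorithms. Sec. 4 completes the proofs by bounding cost and rounding error, and Sec. 5 concludes.

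## 2 Mathematical background

### 2.1 Wigner functions and spin spherical harmonics

For $\ell\ge\ell_0=\max(|m|,|s|)$, the orthonormal spin harmonics are
$$
{}_sY_{\ell m}(\theta,\varphi)=(-1)^s\sqrt{\frac{2\ell+1}{4\pi}}\;d^\ell_{m,-s}(\theta)\,e^{im\varphi}.
$$
We call $f$ band-limited if it is a combination of those with $\ell<L$. (The band-limit of [3] is our $L-1$.) These functions form a space of dimension $N=L^2-s^2$, so fewer than $N$ samples cannot determine them.

We use the following standard facts [22]. With $x=\cos\theta$, the function $d^\ell_{m,-s}$ is $(1-x)^{|m+s|/2}(1+x)^{|m-s|/2}$ times a Jacobi polynomial of degree $\ell-\ell_0$. Hence
$$
\cos\theta\;{}_sY_{\ell m}=a_{\ell+1,m}\,{}_sY_{\ell+1,m}+b_{\ell m}\,{}_sY_{\ell m}+a_{\ell m}\,{}_sY_{\ell-1,m}, \tag{1}
$$
where the coefficients are real, have modulus at most one, and $a_{\ell_0m}=0$. The addition theorem is
$$
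\sum_m{}_sY_{\ell m}(\omega)\,{}_sY_{\ell m}^*(\omega')=\frac{2\ell+1}{4\pi}\,e^{is\chi}\,d^\ell_{ss}(\beta). \tag{2}
$$
Here $\beta$ is the geodesic distance between $\omega$ and $\omega'$, and $\chi$ is the sum of the other two Euler angles of their relative rotation. In particular, $\sum_{\ell<L,\,m}|{}_sY_{\ell m}|^2=N/4\pi$.

For integers $n\ge|s|$ we also have
$$
\cos^{2n}(\beta/2)=\sum_{\ell=|s|}^n(2\ell+1)\frac{(n+s)!\,(n-s)!}{(n-\ell)!\,(n+\ell+1)!}\,d^\ell_{ss}(\beta). \tag{3}
$$
To check this, take $s\ge0$, $y=\cos^2(\beta/2)$ and $j=\ell-s$. Rodrigues' formula reads
$$
y^s\,d^\ell_{ss}=\frac{(-1)^j}{j!}\,\partial_y^j\bigl[y^{j+2s}(1-y)^j\bigr].
$$
Integrating by parts $j$ times shows that $\int_0^1y^nd^\ell_{ss}\,dy$ is the ratio of factorials in (3). Finally, $\int_0^1(d^\ell_{ss})^2dy=1/(2\ell+1)$.

### 2.2 Extension to the torus and sampling grids

As in [3], a band-limited $f$ extends to a trigonometric polynomial of degree less than $L$ in each variable, with
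$$
f(-\theta,\varphi)=(-1)^sf(\theta,\varphi+\pi). \tag{4}
$$
For a finite list $X$ of nodes $(\theta,\varphi)$, let $\mathbf Y_X$ be the $|X|\times N$ matrix with entries ${}_sY_{\ell m}(x)$. The inverse transform applies $\mathbf Y_X$. The forward transform applies its inverse, or its pseudoinverse $\mathbf Y_X^+$.

Let $X_0$ be the equiangular grid of [3]:
$$
\theta_t=\frac{\pi(2t+1)}{2L-1}\quad(0\le t<L),\qquad \varphi_p=\frac{\pi(2p+1)}{2L-1}\quad(0\le p<2L-1).
$$
It has $N_0=L(2L-1)$ nodes. By (4) and Parseval's identity, rings at $\theta$ and $2\pi-\theta$ have equal sums of $|f|^2$. Parseval's identity on the torus therefore gives
$$
\int_{S^2}|f|^2\le\frac12\int_{T^2}|f|^2\le\frac{4\pi^2}{(2L-1)^2}\sum_{x\in X_0}|f(x)|^2.
$$
Consequently
$$
\mathbf Y_{X_0}^*\mathbf Y_{X_0}\succeq N_0/4\pi^2. \tag{5}
$$

The algorithms also use an internal grid $G$, on which no data are required. It has co-latitudes $\vartheta_t=\pi(t+\frac12)/T$, $0\le t<T$, and longitudes $\pi p/T$, $0\le p<2T$. Fejér's weights
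$$
w_t=\frac2T\Bigl(1-2\sum_{j=1}^{\lfloor T/2\rfloor}\frac{\cos2j\vartheta_t}{4j^2-1}\Bigr)\ge T^{-2}
$$
integrate polynomials in $\cos\theta$ of degree less than $T$ exactly. Give a point $g$ on ring $t$ the weight $q_g=\pi w_t/T$, so that $q_g\ge T^{-3}$ and $\sum_g q_g=4\pi$. The vectors $(\sqrt{q_g}\,{}_sY_{\ell m}(g))_g$ with $\ell<T/2$ are then orthonormal. For $T>2L$, let $V$ be the isometry whose columns are those with $\ell<L$, and put $P=VV^*$.

### 2.3 Model of computation

The *set-up* is independent of the data. It uses exact real arithmetic, including comparisons, integer parts and elementary functions, and its output is rounded to working precision. The *transforms* use standard floating-point arithmetic without overflow or underflow. A transform has *accuracy* $\epsilon$ if its error is at most $\epsilon$ times the norm of its input.

Norms are Euclidean or spectral, except for the Frobenius norm $\|\cdot\|_F$. Implied constants are absolute. We write $\mathrm{poly}$ for a quantity bounded by a fixed polynomial in $L$, $|X|$ and the parameter $K$ introduced below.

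## 3 Fast algorithms

**Theorem 1.** *For all integers $L$ and $s$ with $|s|<L$, there is a set $S\subset X_0$ of exactly $N=L^2-s^2$ nodes with the following properties. Let $0<\epsilon<1/2$ and $\Lambda=\log(2L/\epsilon)$.*

*(a) The matrix $\mathbf Y_S$ is invertible and $\|\mathbf Y_S^{-1}\|_F^2\le460N$. A deterministic set-up of $O(L^3\log^{15}2L)$ operations finds $S$.*

*(b) After a set-up of $O(L^3\Lambda^{15})$ operations, $\mathbf Y_S$ and $\mathbf Y_S^{-1}$ can be applied to accuracy $\epsilon$ in $O(L^2\Lambda^{10})$ operations on $O(\Lambda)$-bit numbers.*

*(c) After a set-up of $O(L^6)$ operations that stores $O(L^3)$ numbers, both matrices can be applied in $O(L^3)$ operations by algorithms that are exact in exact arithmetic. With $O(\Lambda)$-bit numbers these algorithms have accuracy $\epsilon$.*

By (a), the band-limited interpolant $f$ of any data $y$ on $S$ satisfies
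$$
\Bigl(\frac1{4\pi}\int_{S^2}|f|^2\Bigr)^{1/2}\le7N\Bigl(\frac1N\sum_{x\in S}|y_x|^2\Bigr)^{1/2}.
$$
Since $\|\mathbf Y_S\|_F=N/\sqrt{4\pi}$, the condition number of $\mathbf Y_S$ is at most $7N^{3/2}$. Part (b) follows from (a) and the next result.

**Theorem 2.** *Let $|s|<L$, and let $X$ be any list of nodes for which $\mathbf Y_X$ has rank $N$. Suppose that a bound $\kappa\ge\max(1,\|\mathbf Y_X^+\|)$ is given. Let $0<\epsilon<1/2$ and $\Lambda=\log(2L|X|\kappa/\epsilon)$. After a set-up of $O(L^3\Lambda^{15}+|X|\Lambda^4)$ operations, $\mathbf Y_X$ and $\mathbf Y_X^+$ can be applied to accuracy $\epsilon$ in $O(L^2\Lambda^{10}+|X|\Lambda^2)$ operations on $O(\Lambda)$-bit numbers.*

Throughout, fix $K\ge\log3L$ and put $\delta=e^{-K}$. For a sufficiently large absolute constant $C_1$, let $T$ be the least power of two above $C_1L\sqrt K$, and put $\rho=C_1\sqrt K/L$.

### 3.1 Harmonic formulation

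We first construct a local matrix whose eigenvalues separate the degrees below $L$ from the others. Put $n=4L^2$ and
$$
\lambda_\ell=\frac{n!\,(n+1)!}{(n-\ell)!\,(n+\ell+1)!}\quad(0\le\ell\le n),\qquad\lambda_\ell=0\quad(\ell>n).
$$
Then $\lambda_0=1$ and $\lambda_{\ell+1}/\lambda_\ell=1-(2\ell+2)/(n+\ell+2)$ for $\ell\le n$. Thus $\lambda_\ell$ is non-increasing, and
$$
\lambda_L\ge1-\frac{L(L+1)}n\ge\frac12,\qquad
\lambda_{L-1}-\lambda_L\ge\frac1{6L},\qquad
\lambda_\ell\le e^{-\ell^2/3n}. \tag{6}
$$
By (2) and (3),
$$
\mathcal K(\omega,\omega'):=\sum_{\ell,m}\lambda_\ell\,{}_sY_{\ell m}(\omega)\,{}_sY^*_{\ell m}(\omega')
=\frac{n!\,(n+1)!}{(n+s)!\,(n-s)!}\,\frac{e^{is\chi}}{4\pi}\cos^{2n}(\beta/2).
$$
Since $(n+s)!\,(n-s)!\ge n!^2$, we obtain
$$
|\mathcal K|\le\frac{n+1}{4\pi}\,e^{-n\beta^2/4}. \tag{7}
$$
Neither (6) nor (7) involves $s$. This is the source of the uniformity in spin.

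Define the Hermitian matrix $A$ on $G$ by $A_{gg'}=\sqrt{q_gq_{g'}}\,\mathcal K(g,g')$ when $g$ and $g'$ are within distance $\rho$, and by zero otherwise. Define $A_0$ in the same way, but without the distance cut-off and with the series for $\mathcal K$ restricted to $\ell<T/2$.

The omitted degrees contribute a positive semidefinite matrix of trace at most $\sum_{\ell\ge T/2}(2\ell+1)\lambda_\ell$. The omitted entries can be bounded in Frobenius norm by (7). Hence
$$
\|A-A_0\|\le(n+1)^2e^{-T^2/12n}+(n+1)e^{-n\rho^2/4}. \tag{8}
$$
For any prescribed constant $c$, this is at most $e^{-cK}$ once $C_1$ is large enough.

Put $\lambda_*=(\lambda_{L-1}+\lambda_L)/2$, $B=A-\lambda_*$, $B_0=A_0-\lambda_*$ and $\gamma=1/(12L)$. By discrete orthonormality and (6), $B_0$ commutes with $P$. Its spectrum lies in $[\gamma,1]$ on the range of $P$, and in $[-1,-\gamma]$ on the orthogonal complement.

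### 3.2 A sparse representation of band-limiting

Let $\xi_1,\dots,\xi_r$ list the numbers $2^{-j}$, $0\le j\le\lceil\log_2(1/\gamma)\rceil$, each repeated $\lceil K\rceil$ times. Thus $r=O(K^2)$. Every $x\in[\gamma,1]$ is within a factor of two of one of these numbers, so
$$
\prod_{j=1}^r\Bigl|\frac{\xi_j-x}{\xi_j+x}\Bigr|\le3^{-K}\le\delta. \tag{9}
$$
Put $\Theta=r/(\gamma\delta)^2$. For $v=(v_0,\dots,v_r)$ with each $v_j\in\mathbb C^G$, define the Hermitian matrix $R$ by
$$
v^*Rv=\|v_0\|^2+\|v_r\|^2+\Theta\sum_{j=1}^r\|(\xi_j+B)v_j-(\xi_j-B)v_{j-1}\|^2. \tag{10}
$$

**Lemma 3.** *We have $R\succeq1/(4r+4)$ and $\|R\|\le\mathrm{poly}\cdot\delta^{-2}$. The block $H=(R^{-1})_{00}$ satisfies $\|H-P\|\le2\delta$.*

*Proof.* Define $R_0$ by (10) with $B_0$ in place of $B$. Diagonalising $B_0$ reduces $R_0$ to scalar problems, one for each eigenvalue $x$. In such a problem write $\mathcal Q$ for the quadratic form and put $e_j=(\xi_j+x)v_j-(\xi_j-x)v_{j-1}$. The $00$ entry of the inverse is $\max_v|v_0|^2/\mathcal Q$. By Cauchy–Schwarz,
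$$
\gamma^{-1}\sum_j|e_j|\le\delta\mathcal E,\qquad\text{where }\ \mathcal E^2=\Theta\sum_j|e_j|^2.
$$

Suppose that $x\ge\gamma$. The maximum is at most one. Taking all $e_j=0$ and using (9) shows that it is at least $1/(1+\delta^2)$. The forward recursion for $v_j$ has multipliers of modulus at most one, so $|v_j|\le|v_0|+\delta\mathcal E$.

Suppose that $x\le-\gamma$. The backward recursion has multipliers of modulus at most one, and their product has modulus at most $\delta$. Hence $|v_j|\le|v_r|+\delta\mathcal E$ and $|v_0|\le\delta|v_r|+\delta\mathcal E$. The maximum is therefore at most $2\delta^2$.

In both cases $|v_j|^2\le2\mathcal Q$ for every $j$. It follows that
$$
R_0\succeq1/(2r+2),\qquad\|(R_0^{-1})_{00}-P\|\le2\delta^2.
$$
The map $v\mapsto(e_j)$ has norm at most 4, and it changes by at most $2\|A-A_0\|$ when $B$ replaces $B_0$. By (8) we can thus choose $C_1$ so that
$$
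\|R-R_0\|\le20\,\Theta\,\|A-A_0\|\le\frac{\delta}{16(r+1)^2}.
$$
This gives the bounds on $R$. It also gives $\|R^{-1}-R_0^{-1}\|\le\delta/2$, and the bound on $H$ follows because $\delta\le1/3$. ∎

### 3.3 Passing from the grid to the nodes

Put $k=\lceil K\rceil$. Extend grid values to the torus by (4), and evaluate at each node of $X$ by Lagrange interpolation on the surrounding $2k\times2k$ grid points. Let $E$ be the resulting matrix, with the factors $q_g^{-1/2}$ included. Each row has $O(K^2)$ non-zero entries, located within distance $2\pi k/T$ of its node.

On the central interval of $2k$ equispaced points, each Lagrange polynomial is bounded by $k!^2/(k!\,(k-1)!)=k$. Hence $\|E\|\le\mathrm{poly}$. By Bernstein's inequality, the one-dimensional interpolation error for a band-limited $f$ is at most
$$
(\pi L/T)^{2k}\|f\|_\infty\le\delta\|f\|_\infty .
$$
Also $\|f\|_\infty\le\sqrt{N/4\pi}\,\|f\|_{L^2}$. Therefore $\|EV-\mathbf Y_X\|\le\mathrm{poly}\cdot\delta$.

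Set $\Gamma=EHE^*\succeq0$. Lemma 3 now gives
$$
\|EHV-\mathbf Y_X\|+\|\Gamma-\mathbf Y_X\mathbf Y_X^*\|\le\mathrm{poly}\cdot\delta. \tag{11}
$$
Write $\hat Ev=Ev_0$. For a non-negative diagonal matrix $D$ on $X$, define
$$
M(D)=R+\hat E^*D\hat E .
$$
All subsequent two-dimensional linear algebra involves only matrices of this form.

### 3.4 Choosing the samples

Take $X=X_0$ and put
$$
\sigma=\frac1{400N},\qquad\eta=\frac\sigma8,\qquad\tau=\frac{200N}{N_0}.
$$
Choose $K=O(\log2L)$ so that the right side of (11) is at most $\eta$. Define the positive definite matrices
$$
\Gamma_0=\tau(\Gamma+\eta),\qquad\Gamma_1=\tfrac12\tau(\Gamma+\sigma).
$$

We accept or reject the nodes one at a time. When $S$ is the set accepted so far and $\mathcal U$ is the undecided set, put
$$
F_j=\sum_{S\subseteq S'\subseteq S\cup\,\mathcal U}\det(\Gamma_j)_{S'S'}\quad(j=0,1),\qquad\Phi=2^NF_1/F_0 .
$$
Rejecting the next node multiplies $F_j$ by some $t_j\in(0,1)$, and accepting it multiplies $F_j$ by $1-t_j$. We reject it if $t_1\le t_0$ and accept it otherwise. Then $\Phi$ never increases, whatever the order of the nodes.

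**Lemma 4.** *The final set $S$ has $N$ elements, and $\|\mathbf Y_S^{-1}\|_F^2<460N$.*

*Proof.* Initially $F_j=\det(1+\Gamma_j)$. Let $a_1\ge a_2\ge\cdots$ be the eigenvalues of $\Gamma$. By (5), $a_i\ge N_0/4\pi^2-\eta\ge N_0/40$ for $i\le N$. Since $\tau\sigma=1/(2N_0)$, the initial value satisfies
$$
\Phi\le\prod_{i\le N}\Bigl(1+\frac{1+\tau\sigma}{\tau a_i}\Bigr)\prod_{i>N}\Bigl(1+\frac{\tau\sigma}2\Bigr)\le e^{3/10+1/4}<\frac74 .
$$
At the end, if $b_i\ge0$ are the eigenvalues of $\Gamma_{SS}$, then
$$
\Phi=2^{N-|S|}\prod_{i=1}^{|S|}\Bigl(1+\frac{7\eta}{b_i+\eta}\Bigr)<\frac74 .
$$
This excludes $|S|<N$. If $|S|>N$, then at least $|S|-N$ of the $b_i$ are at most $\eta$, because $\mathbf Y_S\mathbf Y_S^*$ has rank at most $N$. Each of them contributes a factor of at least $9/2$, which is again impossible.

Hence $|S|=N$ and $\sum_i(b_i+\eta)^{-1}<3/(28\eta)$. In particular $b_i+\eta>8\eta$ for every $i$. The corresponding eigenvalue of $\mathbf Y_S\mathbf Y_S^*$ is thus at least $b_i-\eta>\frac34(b_i+\eta)$. It follows that
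$$
\|\mathbf Y_S^{-1}\|_F^2<\frac1{7\eta}=\frac{3200N}7<460N.\qquad∎
$$

It remains to express $t_j$ in terms of $M(D)$. Write $\Gamma_j=\tau'\Gamma+\sigma'$. Put $\Delta_x=\sigma'$ on $S$ and $\Delta_x=1+\sigma'$ on $\mathcal U$. Put $D_x=\tau'/\Delta_x$ on $S\cup\mathcal U$, and $D_x=0$ on the rejected nodes. Expansion in principal minors and Sylvester's determinant identity give
$$
F_j=\det(\tau'\Gamma+\Delta)_{S\cup\,\mathcal U}=\frac{\det M(D)}{\det R}\prod_{x\in S\cup\,\mathcal U}\Delta_x .
$$
If $\hat e_x$ is the row of $\hat E$ for the next node $x$, the rank-one determinant formula yields
$$
t_j=\frac{1-D_x\,\hat e_xM(D)^{-1}\hat e_x^*}{\Delta_x}. \tag{12}
$$
Each decision therefore needs only the entries of two inverse matrices near the node concerned.

### 3.5 Forward and inverse transform

#### 3.5.1 Transforms on the internal grid

The next lemma follows the divide-and-conquer method of Gu & Eisenstat [23], which Tygert [6] applied to spherical harmonics. We prove it because we need bounds that are uniform in $m$ and $s$.

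**Lemma 5.** *After a set-up of $O(L^3K^3)$ operations, $V$ and $V^*$ can be applied to accuracy $\delta$ in $O(L^2K^3)$ operations on $O(K)$-bit numbers.*

*Proof.* Let $\zeta=e^{-C_2K}$, where $C_2$ is a large constant.

*Cauchy sums.* Consider a matrix with entries $1/(x_i-y_j)$, where $x_i,y_j\in[-4,4]$, and with a prescribed cut-off of size $e^{-O(K)}$: entries with smaller $|x_i-y_j|$ are replaced by zero. For any constant $c$, the function $1/x$ on the remaining positive range is approximated, with relative error $e^{-cK}$, by a sum of $O(K^2)$ decaying exponentials with positive coefficients of size $e^{O(K)}$ [24].

For each exponential, the sums over $y_j<x_i$ and over $y_j>x_i$ are running sums through the sorted points, with multipliers at most one [25]. The matrix and its transpose can thus be applied in $O(K^2)$ operations per point. Rounding errors are amplified by at most $e^{O(K)}$.

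*Reduction to one dimension.* Up to the sign $(-1)^s$, the matrix $V$ is a unitary FFT in longitude composed with one isometry for each $m$, namely
$$
U_{t\ell}=\sqrt{w_t(2\ell+1)/2}\;d^\ell_{m,-s}(\vartheta_t).
$$
Put $Z=\operatorname{diag}(\cos\vartheta_t)$. By (1),
$$
ZU-UJ=ge^T.
$$
Here $J$ is real, symmetric and tridiagonal, $\|J\|\le1$, $\|g\|\le1$, and $e$ is the last coordinate vector.

*Diagonalising $J$.* We construct an orthogonal $Q$ and a diagonal $\Omega$ with $\|J-Q\Omega Q^T\|=O(L\zeta)$. Split $J=J_1\oplus J_2+zz^T$ in the middle, with $\|z\|^2\le2$, and treat the two blocks recursively. Each diagonal entry is altered at most twice, so all blocks have norm at most 3.

In the bases found for the blocks, we must diagonalise a diagonal matrix plus $zz^T$. Round the diagonal entries to multiples of $\zeta$. Within each group of equal entries, concentrate $z$ on one coordinate by a Householder reflection. Then replace by zero every $z_j$ with $|z_j|<\zeta$. These steps perturb the matrix by $O(\sqrt L\,\zeta)$.

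Coordinates with $z_j=0$ are now decoupled. The others have $|z_j|\ge\zeta$ and diagonal entries $o_j$ separated by at least $\zeta$. Their eigenvalues $x_i$ solve
$$
\sum_j\frac{z_j^2}{x_i-o_j}=1 .
$$
If $|x_i-o_j|\le\zeta/2$, this equation gives $\zeta^2/|x_i-o_j|\le1+4/\zeta$. Hence $|x_i-o_j|\ge\zeta^3/5$ in all cases.

The unit eigenvectors have entries $c_iz_j/(x_i-o_j)$, and $c_i\le\sqrt2$ by Cauchy–Schwarz. They therefore form a diagonally scaled Cauchy matrix of the kind considered above. Bisection between the $o_j$ locates the roots to within $\zeta^{10}$, and the resulting errors are smaller than the perturbations already allowed. Thus $Q$ is a product of $O(\log2L)$ orthogonal factors, each applicable in $O(LK^2)$ operations.

*The last factor.* Put $\Psi=UQ$. Then $Z\Psi-\Psi\Omega=g(e^TQ)+O(L\zeta)$. Whenever $|\cos\vartheta_t-\Omega_j|\ge\sqrt\zeta$, we consequently have
$$
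\Psi_{tj}=\frac{g_t\,(e^TQ)_j}{\cos\vartheta_t-\Omega_j}+O(L\sqrt\zeta).
$$
The numbers $\cos\vartheta_t$ are at least $T^{-2}$ apart. At most one entry in each column is therefore excluded, and we store these entries explicitly.

We apply $U$ as $\Psi Q^T$. Every exact factor has norm one, so the errors of the computed factors add, up to a constant. Taking $C_2$ large and using $O(K)$ bits gives accuracy $\delta$. The total cost, including the FFTs, is $O(L^2K^3)$.

For each $m$, the set-up forms $U$ by (1), finds the roots, and forms $Q$ by applying its factors to the coordinate vectors. This takes $O(L^2K^3)$ operations. ∎

#### 3.5.2 Fast transforms at arbitrary nodes

The inverse transform applies $EV$. By Sec. 3.3, its error is $\mathrm{poly}\cdot\delta$.

For the forward transform, let $y$ be the data and put $\mu=\epsilon/(4\kappa^3)$. We solve
$$
(R+\mu^{-1}\hat E^*\hat E)\,v=\mu^{-1}\hat E^*y \tag{13}
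$$
and return $V^*v_0$. The solution is $v=R^{-1}\hat E^*(\mu+\Gamma)^{-1}y$, so the output is
$$
V^*HE^*(\mu+\Gamma)^{-1}y .
$$
By (11) and the resolvent identity, the matrix applied here differs from $\mathbf Y_X^*(\mu+\mathbf Y_X\mathbf Y_X^*)^{-1}$ by at most $\mathrm{poly}\cdot\delta/\mu^2$. By the singular value decomposition, the latter matrix differs from $\mathbf Y_X^+$ by at most $\mu\kappa^3=\epsilon/4$.

Taking $K$ to be a sufficiently large multiple of $\Lambda$ therefore gives both transforms to accuracy $\epsilon/2$, apart from rounding errors.

#### 3.5.3 Exact transforms

For Theorem 1(c) we use the fact that inversion preserves displacement rank [26]. Write $\mathbf Y=\mathbf Y_S$. The nodes lie on at most $L$ rings, each containing fewer than $2L$ nodes. Separation of variables thus applies $\mathbf Y$ and $\mathbf Y^*$ exactly in $O(L^3)$ operations.

Let $Z$ now be the diagonal matrix of the values $\cos\theta$ at the nodes. By (1),
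$$
Z\mathbf Y-\mathbf YJ=FC^*,
$$
where $J$ is Hermitian, $C$ selects the $2L-1$ coefficients of degree $L-1$, and $F_{xm}=a_{Lm}\,{}_sY_{Lm}(x)$. Put $\Xi=(\mathbf Y\mathbf Y^*)^{-1}$. Then
$$
\Xi Z-Z\Xi=\Xi\bigl(F(\mathbf YC)^*-(\mathbf YC)F^*\bigr)\Xi=\mathsf A\mathsf B^*,
$$
where $\mathsf A=\Xi\,[F,\,-\mathbf YC]$ and $\mathsf B=\Xi\,[\mathbf YC,\,F]$ each have $4L-2$ columns. Partitioning by rings gives
$$
(\Xi y)_t=\Xi_{tt}\,y_t+\mathsf A_t\sum_{t'\ne t}\frac{\mathsf B_{t'}^*\,y_{t'}}{\cos\theta_{t'}-\cos\theta_t}. \tag{14}
$$
We store $\mathsf A$, $\mathsf B$ and the blocks $\Xi_{tt}$. These comprise $O(L^3)$ numbers, obtainable by dense linear algebra in $O(L^6)$ operations.

Computing the vectors $\mathsf B_{t'}^*y_{t'}$, then the sums, and then the outer matrix-vector products takes $O(L^3)$ operations at each stage. Finally, $\mathbf Y^{-1}y=\mathbf Y^*\Xi y$.

## 4 Complexity analysis and numerical stability

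### 4.1 Memory and computational complexity

We must bound the cost of (12) and (13). Some care is needed because $G$ is crowded near the poles.

**Lemma 6.** *In a suitable ordering, $M(D)$ has a Cholesky factor with $O(L^2K^{10})$ non-zero entries, computable in $O(L^3K^{15}+|X|K^4)$ operations. For $X=X_0$, all the decisions of Sec. 3.4 can be made in $O(L^3K^{15})$ operations.*

*Proof.* The form $v^*M(D)v$ is a sum of squares of linear forms. Each term has a centre, which is a grid point or a node. It involves only unknowns at grid points within distance
$$
\rho'=\max(\rho,2\pi k/T)=O(\sqrt K/L)
$$
of that centre.

*Tiles.* Map the sphere to a disc by
$$
(\theta,\varphi)\mapsto\min(\theta,\pi-\theta)\,(\cos\varphi,\sin\varphi).
$$
This map has Lipschitz constant $\pi/2$. Cover the plane by square tiles of side $h=2\rho'$, indexed by $(i,j)\in\mathbb Z^2$. Each term involves only the $3\times3$ block of tiles around its centre.

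Tile $(i,j)$ meets $O(hT)$ rings of $G$ and $O(T/(1+|i|+|j|))$ of its longitudes. Since each grid point carries $r+1$ unknowns, the number of unknowns in the tile is at most
$$
\frac W{1+|i|+|j|},\qquad W=O(rhT^2)=O(LK^{7/2}). \tag{15}
$$
The same bound holds for the number of nodes of $X_0$ in the tile.

*Fronts.* Arrange the tiles covering the disc in a quadtree, which has $O(K)$ levels. The *boundary* unknowns of a box are those in tiles touching its boundary from either side. The other unknowns are *interior* or *exterior*. Terms centred in a box involve no exterior unknowns, and terms centred outside it involve no interior unknowns.

The *front* of a box is the union of the boundary unknowns of its children. For a leaf, it consists of the unknowns in its $3\times3$ block. A front lies in $O(1)$ rows and columns of tiles, each of length comparable to the side of the box. Let $f$ be the sum of the bounds (15) over those tiles.

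At each level there are $O(j)$ boxes between $j$ and $j+1$ side lengths from the origin. For $j\ge2$ they have $f=O(W/j)$. The remaining $O(1)$ boxes have $f=O(WK)$, by a harmonic sum. Summing over all levels gives
$$
\sum f^2=O(W^2K^3)=O(L^2K^{10}),\qquad\sum f^3=O(W^3K^4)=O(L^3K^{15}). \tag{16}
$$

*Factorisation.* Define the *inner form* of a box by summing the terms centred in it and minimising over its interior unknowns. This is a form in the boundary unknowns.

At a leaf, the $O(f)$ terms from (10) are assembled in $O(f^3)$ operations, and each node costs $O(K^4)$ more. At any other box, we add the inner forms of the children and eliminate the newly interior unknowns. This takes $O(f^3)$ operations and produces $O(f^2)$ entries of the Cholesky factor. At the root we eliminate everything that remains. All pivots are positive because $M(D)\succ0$. The first assertion follows from (16).

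*Selection.* Define the *outer form* of a box in the same way, from the terms centred outside it, by minimising over its exterior unknowns. Compute all inner forms for the initial $D$, and then traverse the tree depth first.

On entering a child, add the parent's outer form to the current inner forms of the three siblings. Eliminating the unknowns exterior to the child gives its outer form. On leaving a box, recompute its inner form. Each of these steps costs $O(f^3)$.

At a leaf, the outer form plus the leaf's own terms is the Schur complement of the current $M(D)$ on its front. Its inverse is the corresponding block of $M(D)^{-1}$, which suffices to evaluate (12) for the nodes in that leaf. Each decision changes one $D_x$, and we update the inverse by the Sherman–Morrison formula in $O(f^2)$ operations. The leaf contains at most $f$ nodes, so it too costs $O(f^3)$.

We run this procedure simultaneously for $\Gamma_0$ and $\Gamma_1$. The second assertion follows from (16). ∎

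Lemmas 4 and 6 prove Theorem 1(a). A fast forward transform consists of one product with $E^*$, two sparse triangular solves and one product with $V^*$. Lemmas 5 and 6 therefore give the operation counts of Theorem 2. The storage is of the same order as the cost of one transform.

### 4.2 Numerical stability

Let $u$ be the unit round-off, let $K$ be as in Sec. 3.5.2, and let $M$ be the matrix in (13). By Lemma 3, both $\|M\|$ and $\|M^{-1}\|$ are at most $e^{O(K)}$. The same bound holds for the dimension of $M$, for $\|E\|$ and for $\mu^{-1}$.

Substitution in a triangular system is backward stable [27, Ch. 8]. Using the rounded Cholesky factor, the computed vector therefore solves (13) with its matrix perturbed by at most $e^{O(K)}u$ and its right side by at most $e^{O(K)}u\|y\|$. For $u\le e^{-CK}$ with $C$ large, its error is at most $e^{O(K)}u\|y\|$.

The products with $E$ and $E^*$ satisfy bounds of the same form, and Lemma 5 covers $V$ and $V^*$. Thus $O(K)=O(\Lambda)$ bits keep the total rounding error below $\epsilon/2$ times the norm of the input. This proves Theorem 2. Theorem 1(b) is the case $X=S$, $\kappa=\sqrt{460N}$.

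For the exact algorithms, Theorem 1(a) gives $\|\Xi\|\le460N$. The denominators in (14) have modulus at least a constant multiple of $L^{-2}$, and every stored number is bounded by a polynomial in $L$. Each algorithm is a fixed number of matrix-vector products, so its rounding error is at most $(2L)^{O(1)}u$ times the norm of the input. This completes the proof of Theorem 1(c).

## 5 Conclusions

For every integer spin $|s|<L$, a subset of $L^2-s^2$ points of the grid of [3] supports stable spin spherical harmonic transforms. On these points the exactness and spin-independent $O(L^3)$ cost of [3] can be retained, with the minimal number of samples and a proved error bound. To any prescribed accuracy, the cost falls to $L^2$ times a polylogarithmic factor. This is nearly linear in the number of samples whenever $|s|\le cL$ for a fixed $c<1$.

Several limitations remain. Unlike [5, 10], our transforms require precomputed tables, and we have not analysed the set-up in finite precision. The nearly quadratic algorithm is not exact, and its logarithmic factors would have to be reduced before it could compete in practice. We also do not know whether the amplification factor $O(N)$ can be improved uniformly in the spin.

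## References

1. J. R. Driscoll and D. M. Healy, *Adv. Appl. Math.* 15 (1994), 202–250.
2. P. J. Kostelec, D. K. Maslen, D. M. Healy and D. N. Rockmore, *J. Comput. Phys.* 162 (2000), 514–535.
3. J. D. McEwen, Fast, exact (but unstable) spin spherical harmonic transforms, *All Res. J. Phys.* 1 (2011), 4–18.
4. K. M. Huffenberger and B. D. Wandelt, *Astrophys. J. Suppl.* 189 (2010), 255.
5. J. D. McEwen and Y. Wiaux, A novel sampling theorem on the sphere, *IEEE Trans. Signal Process.* 59 (2011), 5876–5887.
6. M. Tygert, Fast algorithms for spherical harmonic expansions, II, *J. Comput. Phys.* 227 (2008).
7. R. M. Slevinsky, Fast and backward stable transforms between spherical harmonic expansions and bivariate Fourier series, arXiv:1705.05448.
8. Z. Khalid, R. A. Kennedy and J. D. McEwen, *IEEE Trans. Signal Process.* 62 (2014), 4597–4610.
9. U. Elahi, Z. Khalid, R. A. Kennedy and J. D. McEwen, An optimal-dimensionality sampling for spin-$s$ functions on the sphere, arXiv:1809.01321.
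10. Z. Khalid, An $O(L^3)$ spherical harmonic transform on $L^2$ samples, arXiv:2611.16441.
11. I. H. Sloan and R. S. Womersley, *Adv. Comput. Math.* 21 (2004), 107–125.
12. H. Avron and C. Boutsidis, Faster subset selection for matrices and applications, *SIAM J. Matrix Anal. Appl.* 34 (2013).
13. J. Keiner, S. Kunis and D. Potts, Efficient reconstruction of functions on the sphere from scattered data, *J. Fourier Anal. Appl.* 13 (2007).
14. H. Wilber, E. N. Epperly and A. H. Barnett, arXiv:2404.13223.
15. Y. Li and J. Liu, arXiv:2607.00928.
16. D. J. Newman, Rational approximation to $|x|$, *Michigan Math. J.* 11 (1964).
17. F. Lindgren, H. Rue and J. Lindström, *J. R. Stat. Soc. B* 73 (2011), 423–498.
18. D. Bolin and K. Kirchner, The rational SPDE approach for Gaussian random fields with general smoothness, *J. Comput. Graph. Stat.* 29 (2020).
19. A. George, Nested dissection of a regular finite element mesh, *SIAM J. Numer. Anal.* 10 (1973).
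20. A. Deshpande and L. Rademacher, Efficient volume sampling for row/column subset selection, *Proc. FOCS* (2010).
21. D. B. Wilson, Determinant algorithms for random planar structures, *Proc. SODA* (1997).
22. D. A. Varshalovich, A. N. Moskalev and V. K. Khersonskii, *Quantum Theory of Angular Momentum*, World Scientific, 1988.
23. M. Gu and S. C. Eisenstat, A divide-and-conquer algorithm for the symmetric tridiagonal eigenproblem, *SIAM J. Matrix Anal. Appl.* 16 (1995).
24. G. Beylkin and L. Monzón, Approximation by exponential sums revisited, *Appl. Comput. Harmon. Anal.* 28 (2010).
25. Z. Gimbutas, N. F. Marshall and V. Rokhlin, A fast simple algorithm for computing the potential of charges on a line, *Appl. Comput. Harmon. Anal.* 49 (2020).
26. T. Kailath and A. H. Sayed, Displacement structure: theory and applications, *SIAM Rev.* 37 (1995).
27. N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, 2002.
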